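# OPTIMALITY CONDITIONS FOR LIMITS OF DIRECTIONAL MINIMA WITH NONCONVEX SETS OF DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** By a theorem of Maxim, limits of directional Pareto minima of small perturbations of a Lipschitz-like set-valued map are critical points, provided that the spaces are finite dimensional and the cone of directions is convex. We replace convexity by a condition governed by the size of the coderivative. Suppose that the image of the dual ordering cone under the coderivative has zero $(k+1)$-dimensional Hausdorff measure. For Lipschitz-like maps with locally closed graph between Asplund spaces, and solid ordering cones, the limit is then critical with respect to every separable convex cone in the $k$-convex hull of the directions. For finite dimensional closed sets of directions that generate a pointed convex cone we obtain an exact criterion: the rule holds for all such maps if and only if the directions cover all faces of dimension at most $k$. In finite dimensions we also prove a Fritz John rule without the Lipschitz and solidity assumptions, for sparse directions and for faces of semialgebraic cones.

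**Key words:** *set-valued optimization, directional efficiency, coderivative, Hausdorff measure, openness*

**Mathematics Subject Classification:** *49J53, 90C29, 90C46*

## 1 Introduction and Preliminaries

A directional Pareto minimum is a point that cannot be improved by moving along a prescribed set $L$ of directions. The concept was introduced in [4] and studied further in [12] and [16]; for related directional notions see [9] and the recent papers [11] and [15]. Durea and Strugariu [10] gave conditions under which limits of Pareto minima of perturbed problems are critical for the original one. Maxim [16, Theorem 3.9] obtained a directional version in finite dimensions, assuming that $\operatorname{cone}L$ is convex. Its conclusion is that some coderivative element $x^*$ is nonnegative on all of $L$.

Convexity excludes natural sets of directions, such as vectors with few nonzero coordinates or matrices of low rank. It cannot simply be deleted, since coordinatewise minima need not be critical, either for one nonsmooth objective (see [20]) or for two smooth ones (see [21]). Nonconvex sets are allowed in [16, Theorem 2.4], but the conclusion there involves the limiting normal cone to $\operatorname{cone}L$, which can be much larger than the polar cone.

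The aim of this paper is to determine how much convexity is needed in order to keep the conclusion of [16, Theorem 3.9]. The answer depends on the Hausdorff dimension of the range of the coderivative. For linear objectives, the sufficiency of low dimensional faces is classical and goes back to Carathéodory, Dubins [8], Barvinok [1] and Pataki [18]. Here the objective is nonsmooth, nonconvex and set-valued, and the range of its coderivative may span the whole dual space.

The paper has two main sections. Section 2 contains the optimality condition in Asplund spaces (Theorem 2.4) and, in finite dimensions, its converse for $0\notin\operatorname{conv}L$ (Theorem 2.7). When $0\in\operatorname{conv}L$ we do not obtain a characterization, but we show that the dimension of our sets of sparse directions cannot be lowered. The section ends with an estimate that requires no assumption on the size of the coderivative. In Section 3 we prove an openness theorem along faces of a cone and use it to treat non-Lipschitz objectives and nonsolid ordering cones in finite dimensions.

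Throughout, $X$ and $Y$ are real Banach spaces. We write $B(x,r)$ for open balls, $D_X$ for the closed unit ball and $S_X$ for the unit sphere. The set $L\subset S_X$ is nonempty and closed, so $\operatorname{cone}L=\{tl\mid t\ge0,\ l\in L\}$ is closed. For $S\subset X$ we put
$$S^+=\{x^*\in X^*\mid \langle x^*,x\rangle\ge 0\ \ \forall x\in S\},$$
and $S^{[k]}$ denotes the set of nonnegative combinations of at most $k$ elements of $S$. Here and below $k\geq1$ is an integer. The symbol $\mathcal H^k$ stands for Hausdorff measure. We fix a closed convex cone $K\subset Y$ and an element $u\in K\setminus(-K)$.

The Fréchet and limiting normal cones $\widehat N$ and $N$ are those of [17]. For $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{Gr}F$, the normal coderivative is
$$D^*F(\bar x,\bar y)(y^*)=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))\}.$$
The map $F$ is Lipschitz-like around $(\bar x,\bar y)$ if there are $\ell>0$ and a neighborhood $W$ of $\bar y$ such that $F(x)\cap W\subset F(x')+\ell\|x-x'\|D_Y$ for all $x,x'$ near $\bar x$.

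A point $(x_0,y_0)\in\operatorname{Gr}F$ is a local directional Pareto minimum with respect to $L$ if $(F(x)-y_0)\cap(-K)\subset K$ for all $x\in x_0+\operatorname{cone}L$ near $x_0$. It is a weak one if $(F(x)-y_0)\cap(-\operatorname{int}K)=\emptyset$ for these $x$. We study the following limits of such points.

**Definition 1.1.** Let $\beta\ge0$. A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is a *$\beta$-limit minimum* of $F$ with respect to $L$ if there are maps $G_n:X\rightrightarrows Y$, points $(x_n,y_n)\to(\bar x,\bar y)$ in $\operatorname{Gr}F$, elements $z_n\in G_n(x_n)$, and numbers $r_n>0$ and $0\le\beta_n\to\beta$ such that, for all $x\in B(x_n,r_n)\cap(x_n+\operatorname{cone}L)$,
$$(F+G_n)(x)\cap(y_n+z_n-tu-K)=\emptyset\quad\forall t>0,\tag{1.1}$$
$$z_n+\beta_n\|x-x_n\|u\in G_n(x)+K.\tag{1.2}$$
For $\beta=0$ we speak of a *limit minimum*.

Relation (1.1) holds if $(x_n,y_n+z_n)$ is a local directional Pareto minimum of $F+G_n$. For $u\in\operatorname{int}K$ it expresses exactly weak directional minimality. Together, (1.1) and (1.2) give, for the same $x$,
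$$F(x)\cap(y_n-tu-K)=\emptyset\quad\forall t>\beta_n\|x-x_n\|.\tag{1.3}$$

We use the notation
$$\Sigma=\{y^*\in K^+\mid\langle y^*,u\rangle=1\},\qquad A_u=D^*F(\bar x,\bar y)(\Sigma),\qquad A=D^*F(\bar x,\bar y)(K^+).$$
The set $A$ is a cone, in general nonconvex. The conclusion of [16, Theorem 3.9] reads
$$A_u\cap L^+\neq\emptyset.\tag{1.4}$$

**Remark 1.2.** The proof of [16, Theorem 3.9] uses that $u\in\operatorname{int}K$ and that the minimal values split as $y_n+z_n$ with $(y_n,z_n)\to(\bar y,0)$. We understand that theorem with these two provisions. Its Aubin hypothesis on $G_n$ then implies (1.2), so the point considered there is a limit minimum. Both provisions are needed, as the following examples with $X=\mathbb R$, $L=\{\pm1\}$ and $K=\mathbb R^2_+$ show.

(i) For $F(x)=\{(x,x^2)\}$ the origin is a Pareto minimum, but (1.4) fails for $u=(1,0)$.

(ii) Let $F(x)=\{(x,x),(1,-1)\}$ and $G_n(x)=\{(0,0),(\frac1n-1,1-\frac1n)\}$, $n\ge2$. Each pair $(F,G_n)$ is locally sum-stable at the origin in the sense of [16], though not uniformly in $n$. The points $(0,(\frac1n,-\frac1n))$ are local Pareto minima of $F+G_n$, and (1.4) fails at their limit.

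**Definition 1.3.** We say that $F$ has *dual dimension at most $k$* at $(\bar x,\bar y)$ if $\mathcal H^{k+1}(A)=0$, the measure being taken with respect to the norm of $X^*$.

**Example 1.4.** (i) If $\dim X\le k$, every map has dual dimension at most $k$.

(ii) A strictly differentiable map into $\mathbb R^p$ has dual dimension at most $p$.

(iii) Let $X$ be Asplund, $K=\mathbb R^p_+$ and $f=(f_1,\dots,f_p)$. Suppose that $f_i$ is the minimum of finitely many functions, each of which is a maximum of at most $m_i$ functions of class $C^1$. For $y^*\in K^+$ we have $D^*f(\bar x)(y^*)\subset\sum_i y_i^*\partial f_i(\bar x)$. By the subdifferential rules for minima and maxima, $A$ lies in a finite union of subspaces of dimension at most $m_1+\dots+m_p$. This number therefore bounds the dual dimension, however many terms the minima contain. For instance, $-\|\cdot\|_\infty$ on $\mathbb R^m$ has dual dimension at most $1$ at the origin, although $A$ spans $\mathbb R^m$.

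## 2 Optimality Conditions Based on a Minimum Principle

We first introduce the property that replaces convexity. It is a conical analogue of the convexity along affine sections of fixed dimension used by Harvey and Lawson [14] and by Blanc and Rossi [2]. Call a closed cone $P$ in a finite dimensional space *acute* if some linear functional is positive on $P\setminus\{0\}$. The cone $P$ need not be convex.

**Definition 2.1.** A closed cone $H\subset X$ is *$k$-convex* if, for every subspace $V\subset X$ of dimension $k+1$ and every acute closed cone $P\subset V$,
$$\operatorname{bd}_VP\subset H\ \Longrightarrow\ P\subset H.$$
The intersection of all $k$-convex closed cones containing $L$ is denoted by $\operatorname{co}_kL$.

Each nonzero point of such a $P$ lies on a segment with endpoints in $\operatorname{bd}_VP$: take a line in a level set of the functional. Hence closed convex cones are $k$-convex. The hull $\operatorname{co}_1L$ is the closed convex cone generated by $L$, while $\operatorname{co}_kL=\operatorname{cone}L$ for $k\ge\dim X$.

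For a finite dimensional pointed closed convex cone $P$, let $\operatorname{sk}_kP$ be the union of its faces of dimension at most $k$.

**Lemma 2.2.** *If $P$ is such a cone and $\operatorname{sk}_kP\subset\operatorname{cone}L$, then $P\subset\operatorname{co}_kL$.*

*Proof.* We use induction on the dimension of a face $\Phi$. Suppose that $\dim\Phi>k$ and that all proper faces of $\Phi$ lie in $\operatorname{co}_kL$. Given $e\in\Phi$, choose a subspace $V$ of dimension $k+1$ with $e\in V\subset\operatorname{span}\Phi$. The cone $\Phi\cap V$ is acute, and its boundary in $V$ lies in the union of the proper faces of $\Phi$. Thus $e\in\operatorname{co}_kL$. □

The standing assumption of this section is the following.

**(H)** *$X$ and $Y$ are Asplund spaces, $u\in\operatorname{int}K$, the graph of $F$ is closed around $(\bar x,\bar y)$, and $F$ is Lipschitz-like around this point.*

Besides Ekeland's principle, we use three known facts.

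- The Gerstewitz functional $s(y)=\inf\{t\mid y\in tu-K\}$ is sublinear and Lipschitz, and $\partial s(y)\subset\partial s(0)=\Sigma$ for all $y$ (see [13] and [4]).
- Bounded sequences in the dual of an Asplund space have $w^*$-convergent subsequences.
- Let $J$ be continuous and convex on an Asplund space $Z$, and let $p$ be a local minimizer of $J$ on a set $E$ that is closed around $p$. For each $\varepsilon>0$ there are $p'\in E$ and $p''\in Z$ within $\varepsilon$ of $p$ such that $0\in\widehat N(E,p')+\partial J(p'')+\varepsilon D_{Z^*}$. This is a case of the fuzzy sum rule [17, Theorem 2.33].

The next lemma replaces the whole sequence of perturbed problems by one scalar function. Part (b) is in the spirit of the mean value inequality of Clarke and Ledyaev [5].

**Lemma 2.3.** *Assume (H), and let $(\bar x,\bar y)$ be a $\beta$-limit minimum with respect to $L$. There is a Lipschitz function $\varphi:X\to\mathbb R$ with $\varphi(0)=0$ and the following properties.*

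(a) *$\varphi(d)\ge-\beta\|d\|$ for all $d\in\operatorname{cone}L$.*

(b) *Let $Q\subset X$ be compact and convex, and let $\theta:X\to\mathbb R$ be convex and Lipschitz on bounded sets. If $d_0$ minimizes $\varphi+\theta$ on $Q$, then $d_0$ minimizes $x^*+\theta$ on $Q$ for some $x^*\in A_u$.*

*Proof.* Choose $t_n>0$ with $nt_n<r_n$ and $n^3t_n\to0$, and put
$$F_n(d)=t_n^{-1}\big(F(x_n+t_nd)-y_n\big).$$
Only large $n$ are considered. Then $0\in F_n(0)$, the set $\operatorname{Gr}F_n\cap(nD_X\times n^3D_Y)$ is closed, and
$$F_n(d)\cap n^3D_Y\subset F_n(d')+\ell\|d-d'\|D_Y\quad\forall d,d'\in nD_X.\tag{2.1}$$
By (1.3),
$$s(v)\ge-\beta_n\|d\|\quad\forall d\in nD_X\cap\operatorname{cone}L,\ \forall v\in F_n(d).\tag{2.2}$$
Let $\sigma$ be a Lipschitz constant of $s$, and put $c=(\sigma+1)\ell$ and $s_n=s+\frac1n\|\cdot\|$. Define
$$\varphi_n(d)=\inf\{s_n(v)\mid v\in F_n(d)\cap n^3D_Y\},\qquad d\in nD_X.$$

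Applying (2.1) to $0\in F_n(0)$ gives $\varphi_n(d)\le c\|d\|$. Applying (2.1) with $d'=0$, and then (2.2) at the origin, gives $s(v)\ge-c\|d\|$ for all $v\in F_n(d)\cap n^3D_Y$. Thus $\varphi_n$ is finite and $\varphi_n(0)=0$. Moreover, for these $v$,
$$s_n(v)\le\varphi_n(d)+1\ \Longrightarrow\ \|v\|\le n(2cn+1)\le n^3-2\ell n-2.\tag{2.3}$$
If such a nearly minimizing $v$ is moved to $F_n(d')$ by (2.1), it stays in $n^3D_Y$. Hence $\varphi_n$ is $c$-Lipschitz on $nD_X$.

Let $\varphi$ be the pointwise limit of $(\varphi_n)$ along a free ultrafilter on $\mathbb N$. It is $c$-Lipschitz and vanishes at $0$, and (a) follows from (2.2).

We prove (b). Because of the common Lipschitz constant, convergence along the ultrafilter is uniform on $Q$. We may therefore pass to a subsequence and choose $\varepsilon_n\in(0,1)$ with $\varepsilon_n\to0$ and $2\max_Q|\varphi_n-\varphi|<\varepsilon_n^2$. Put
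$$Q'=Q+D_X,\qquad g=\theta+\mu\operatorname{dist}(\cdot,Q),$$
where $\mu$ is the sum of $c$ and a Lipschitz constant of $\theta$ on $Q'$. For large $n$ we have $Q'\subset nD_X$ and
$$\inf_{Q'}(\varphi_n+g)=\min_Q(\varphi_n+\theta)>\varphi_n(d_0)+g(d_0)-\varepsilon_n^2.$$

Consider the convex function $J_n(d,v)=g(d)+s_n(v)$ on the closed set $E_n=\operatorname{Gr}F_n\cap(Q'\times n^3D_Y)$. There is a point $(d_0,v_n)\in E_n$ with $J_n(d_0,v_n)<\inf_{E_n}J_n+\varepsilon_n^2$, and $v_n$ satisfies the bound in (2.3). Ekeland's principle gives $p_n\in E_n$, within $\varepsilon_n$ of $(d_0,v_n)$ in the sum norm, which minimizes $J_n+\varepsilon_n\|\cdot-p_n\|$ on $E_n$. This point is interior to $Q'\times n^3D_Y$, so it is a local minimizer on $\operatorname{Gr}F_n$.

By the fuzzy sum rule, there are points $(d_n,w_n)\in\operatorname{Gr}F_n$ and $(d_n',w_n')$ within $\varepsilon_n$ of $p_n$, and elements
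$$(x_n^*,-y_n^*)\in\widehat N(\operatorname{Gr}F_n,(d_n,w_n)),\qquad a_n\in\partial g(d_n'),\qquad b_n\in\partial s_n(w_n'),$$
such that $\|x_n^*+a_n\|\le2\varepsilon_n$ and $\|y_n^*-b_n\|\le2\varepsilon_n$. Since $d_n'\to d_0$, the sequence $(a_n)$ is bounded. Also $b_n\in\Sigma+\frac1nD_{Y^*}$. Along a subsequence, $(x_n^*,y_n^*)$ therefore $w^*$-converges to some $(x^*,y^*)$ with $y^*\in\Sigma$.

The pair $(x_n^*,-y_n^*)$ is a Fréchet normal to $\operatorname{Gr}F$ at $(x_n+t_nd_n,y_n+t_nw_n)$, and these points tend to $(\bar x,\bar y)$. Hence $x^*\in A_u$. Finally, for $d\in Q$, passing to the limit in $\langle a_n,d-d_n'\rangle\le g(d)-g(d_n')$ gives $-\langle x^*,d-d_0\rangle\le\theta(d)-\theta(d_0)$. □

We can now prove the main result.

**Theorem 2.4.** *Assume (H). Let $(\bar x,\bar y)$ be a limit minimum with respect to $L$ at which $F$ has dual dimension at most $k$. Then, for every separable convex cone $C\subset\operatorname{co}_kL$, there are $y^*\in K^+$ and $x^*\in X^*$ such that*
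$$\langle y^*,u\rangle=1,\qquad x^*\in D^*F(\bar x,\bar y)(y^*),\qquad\langle x^*,d\rangle\ge0\quad\forall d\in C.$$
*In particular, (1.4) holds if $L$ is separable and $\operatorname{co}_kL$ is convex.*

*Proof.* Take $\varphi$ from Lemma 2.3. The set
$$H=\{d\in X\mid\varphi(td)\ge0\ \ \forall t\ge0\}$$
is a closed cone containing $L$. We show that it is $k$-convex by a tilting argument, like the one behind Alexandrov's maximum principle.

Let $\dim V=k+1$ and let $P\subset V$ be an acute closed cone with $\operatorname{bd}_VP\subset H$. Suppose that $\varphi(e)<0$ for some $e\in P$. The set $O\subset V^*$ of functionals that are positive on $P\setminus\{0\}$ is nonempty and open. Fix $a\in O$, extend it continuously to $X$, and put $\theta(d)=\eta\langle a,d\rangle^2$, where $\eta>0$ is so small that $\varphi(e)+\theta(e)<0$.

The function $\varphi+\theta$ is coercive on $P$, so it attains a negative minimum on $P$ at some $d_0$. Since $d_0\notin H$, this point is nonzero and interior to $P$ in $V$. Apply Lemma 2.3(b) to a small closed ball of $V$ centered at $d_0$. We obtain $x^*\in A_u$ with
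$$x^*|_V=-2\eta\langle a,d_0\rangle\,a .$$
As $\langle a,d_0\rangle>0$ and $A$ is a cone, $-a$ is the restriction of an element of $A$. Thus $A|_V\supset-O$. But restriction to $V$ is a Lipschitz map, so $A|_V$ is an $\mathcal H^{k+1}$-null subset of the $(k+1)$-dimensional space $V^*$. This is a contradiction. Hence $H$ is $k$-convex and $\operatorname{co}_kL\subset H$.

Now let $(c_j)$ be dense in $C\cap D_X$. The closed convex hull $Q$ of $\{0\}\cup\{c_j/j\mid j\ge1\}$ is compact and lies in $H$. So $0$ minimizes $\varphi$ on $Q$. Lemma 2.3(b) with $\theta=0$ gives $x^*\in A_u$ with $\langle x^*,c_j\rangle\ge0$ for all $j$, that is, $x^*\in C^+$. □

**Corollary 2.5.** *Under the hypotheses of Theorem 2.4 the following hold.*

(i) *If $S\subset X$ is separable and $S^{[k]}\subset\operatorname{cone}L$, then $A_u\cap S^+\ne\emptyset$.*

(ii) *If $X$ is $\mathbb R^m$, $c_0$ or $\ell^q$ with $1<q<\infty$, and $L$ contains the unit vectors with at most $k$ nonzero coordinates, then $0\in A_u$.*

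(iii) *Let $X$ be the space of symmetric $m\times m$ matrices, and let $L$ contain the positive semidefinite matrices of norm one and rank at most $r$. If $k<(r+1)(r+2)/2$, then $A_u$ contains a positive semidefinite matrix.*

*Proof.* Each point of the convex cone generated by $S$ lies in a convex cone $P$ generated by finitely many linearly independent elements of $S$. Since $\operatorname{sk}_kP\subset S^{[k]}$, Lemma 2.2 and Theorem 2.4 give (i). For (ii), let $S$ consist of the coordinate vectors and their negatives. For (iii), use Lemma 2.2 again: each face of the positive semidefinite cone has dimension $j(j+1)/2$, where $j$ is the largest rank of its elements. □

**Remark 2.6.** (i) If $X$ is finite dimensional and $\operatorname{cone}L$ is convex, the choice $k=\dim X$ gives [16, Theorem 3.9], read as in Remark 1.2. No assumption on the coderivative is added in this case.

(ii) Let $L$ consist of the unit vectors of $\mathbb R^m$ with at most $k<m$ nonzero coordinates. Then $N(\operatorname{cone}L,0)$ contains every vector with at least $k$ zero coordinates. For an unconstrained problem, [16, Theorem 2.4] thus guarantees only that $k$ coordinates of $x^*$ vanish. For maps of dual dimension at most $k$, Corollary 2.5 gives $x^*=0$.

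The next result shows that, for pointed cones of directions, our condition is also necessary.

**Theorem 2.7.** *Let $X$ be finite dimensional, let $0\notin\operatorname{conv}L$, and put $C=\operatorname{cone}\operatorname{conv}L$. The following are equivalent.*

(a) *Relation (1.4) holds for all $Y,K,u,F$ and all limit minima with respect to $L$ at which (H) holds and the dual dimension is at most $k$.*

(b) *With $K=\mathbb R^k_+$ and $u=(1,\dots,1)$, relation (1.4) holds for every linear map $T:X\to\mathbb R^k$ for which the origin is a directional Pareto minimum with respect to $L$.*

(c) *$\operatorname{sk}_kC\subset\operatorname{cone}L$.*

(d) *$\operatorname{co}_kL$ is convex.*

*Proof.* The cone $C$ is closed and pointed, and $\operatorname{co}_kL\subset C$. So (c) implies (d) by Lemma 2.2. Theorem 2.4 shows that (d) implies (a), and (b) is a special case of (a).

Suppose that (c) fails, and take $e\in\operatorname{sk}_kC\setminus\operatorname{cone}L$. As in facial reduction (see [7]), we take supporting functionals at $e$ successively and obtain faces
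$$C=\Phi_0\supset\Phi_1\supset\dots\supset\Phi_r,\qquad\Phi_{i+1}=\Phi_i\cap\ker\nu_i,\quad\nu_i\in\Phi_i^+,$$
with $e$ in the relative interior of $\Phi_r$. Then $\Phi_r$ is the smallest face containing $e$, so $\dim\Phi_r\le k$.

Since $\operatorname{cone}L$ is closed, $\operatorname{span}\Phi_r$ has a basis in which $e$ has positive coordinates and which generates a convex cone disjoint from $L$. Extend the negatives of the coordinate functionals to $X$, repeating some of them if necessary. This gives $b_1,\dots,b_k\in X^*$ such that, for $i=r$,
$$\max_h\langle b_h,e\rangle<0,\qquad\max_h\langle b_h,l\rangle>0\quad\forall l\in L\cap\Phi_i.\tag{2.4}$$

Suppose that (2.4) holds for $i+1$. We claim that it holds for $i$ after each $b_h$ is replaced by $b_h+m\nu_i$ with $m$ large. The values at $e$ do not change. If the claim were false, there would be $l_m\in L\cap\Phi_i$, for arbitrarily large $m$, with $\langle b_h+m\nu_i,l_m\rangle\le0$ for all $h$. A cluster point $l$ would lie in $L\cap\Phi_{i+1}$ and satisfy $\langle b_h,l\rangle\le0$ for all $h$, which is impossible.

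We arrive at (2.4) for $i=0$. The origin is then a directional Pareto minimum of $T=(b_1,\dots,b_k)$. However, $\langle T^*y^*,e\rangle<0$ for every $y^*\in\Sigma$, so $T^*y^*\notin C^+=L^+$. Thus (b) fails. □

Without pointedness we still have a lower bound on the size of $L$. In $\mathbb R^m$, the sparse directions of Corollary 2.5(ii) have finite $\mathcal H^{k-1}$ measure, so their dimension is the least possible.

**Proposition 2.8.** *Let $X$ be finite dimensional and $2\le k\le\dim\operatorname{span}L$. If $L$ has property (b) of Theorem 2.7, then $\mathcal H^{k-1}(L)>0$.*

*Proof.* Suppose that $\mathcal H^{k-1}(L)=0$. Within a bounded set of linear maps $T:X\to\mathbb R^k$, those whose kernel meets a given subset of $S_X$ of diameter $\delta$ have measure $O(\delta^k)$. Hence almost every $T$ satisfies $0\notin T(L)$. Choose such a $T$ that also maps $\operatorname{span}L$ onto $\mathbb R^k$.

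The cone $T(\operatorname{cone}L)$ is closed. It is nowhere dense, because its trace on the unit sphere is a Lipschitz image of $L$. On the other hand, $T(\operatorname{cone}\operatorname{conv}L)$ has interior points. So there is $e\in\operatorname{cone}\operatorname{conv}L$ such that $Te$ is interior to a simplicial cone disjoint from $T(L)$. After a linear change of coordinates this cone is $-\mathbb R^k_+$, and $T$ violates (b) as in the previous proof. □

**Example 2.9.** The implication (b)$\Rightarrow$(a) can fail when $0\in\operatorname{conv}L$. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero. Let $g(x)$ be the difference between the largest and the second largest of the numbers $\langle a_i,x\rangle$. Then $g\geq 0$, and $g$ vanishes exactly on the three rays through the points $-a_i$. On $X=\mathbb R^2\times\mathbb R$ put
$$f(x,t)=g(x)-t,\qquad L=\{f\ge0\}\cap S_X .$$
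The origin is a directional minimum of $f$, and $L^+=\{0\}$.

Near any $x\ne0$, the function $g$ is either some $|\langle a_i-a_j,\cdot\rangle|$ or a minimum of two functions $\langle a_i-a_j,\cdot\rangle$. Its only Fréchet subgradient at the origin is $0$. So $\partial g(0)$ lies in three segments, and $f$ has dual dimension at most $2$. Since $0\notin\partial f(0)$, property (a) fails for $k=2$.

Now let $T:X\to\mathbb R^2$ be as in (b). If $T^{-1}(-\operatorname{int}\mathbb R_+^2)$ were nonempty, its closure would lie in $\{f\le0\}$ and contain $\ker T$. But $\{f\le0\}$ contains no line through the origin. So this set is empty, and Gordan's theorem gives $y^*\in\Sigma$ with $T^*y^*=0$. Thus (b) holds.

We close the section with an estimate that is valid whatever the dual dimension. Let $w_k$ be the supremum of all $r\ge0$ such that $rD_{V^*}\subset A_u|_V$ for some $k$-dimensional subspace $V\subset X$, with $\sup\emptyset=0$. In Euclidean spaces, $w_k$ is at most a constant multiple of $\mathcal H^k(A_u)^{1/k}$.

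**Theorem 2.10.** *Assume (H) with $X$ and $Y$ finite dimensional, and let $(\bar x,\bar y)$ be a $\beta$-limit minimum with respect to $L$. Let the convex cone $C$ be a finite union of pointed closed convex cones $P$ with $\operatorname{sk}_kP\subset\operatorname{cone}L$. Then some $x^*\in A_u$ satisfies*
$$\langle x^*,d\rangle\ge-\gamma(\beta+w_k)\|d\|\quad\forall d\in C,$$
*where $\gamma$ depends only on these cones and on the norm of $X$.*

*Proof.* The set $A_u$ is bounded because $F$ is Lipschitz-like, so $w_k<\infty$. Fix one of the cones $P$. Choose $a\in D_{X^*}$ and $R>0$ with $\|d\|\le R\langle a,d\rangle$ on $P$. We claim that the function $\varphi$ of Lemma 2.3 satisfies, on each face $\Phi$ of dimension $j$,
$$\varphi(d)\ge-R(\beta+2jw_k)\langle a,d\rangle.\tag{2.5}$$
For $j\le k$ this follows from Lemma 2.3(a).

Let $j>k$, assume the claim for smaller faces, and suppose that it fails at $e\in\Phi$. Put $t=\langle a,e\rangle>0$. Choose a $k$-dimensional subspace $V\subset\operatorname{span}\Phi\cap\ker a$, and let $Q=\Phi\cap(e+V)$. This compact convex set has diameter at most $2Rt$, and its boundary in $e+V$ lies in proper faces of $\Phi$. Hence there is $r>w_k$ such that $\varphi(d)>\varphi(e)+2Rtr$ on that boundary.

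For each $b\in rD_{V^*}$, extended linearly to $X$, the function $\varphi-b$ therefore attains its minimum on $Q$ at a point interior to $Q$ in $e+V$. Lemma 2.3(b) gives $b\in A_u|_V$. This contradicts $r>w_k$ and proves (2.5).

Consequently $\varphi+\gamma(\beta+w_k)\|\cdot\|\ge0$ on $C$, where $\gamma$ is $2\dim X$ times the largest of the numbers $R$. Apply Lemma 2.3(b) with $Q=C\cap D_X$ and $d_0=0$. □

## 3 Optimality Conditions Based on Openness along Faces

In this section $X$ and $Y$ are Euclidean spaces. The cone $K$ may have empty interior and $F$ need not be Lipschitz-like. Scalarization is then unavailable, and we use the incompatibility of openness with minimality, as in [10], [12] and [16]. The openness criterion of [12], recalled in [16, Theorem 3.7], requires $\operatorname{cone}L$ to be convex, so we first prove one for nonconvex cones of directions.

Let $\Lambda\subset\mathbb R^m$ be a pointed closed convex semialgebraic cone, and let $T:\mathbb R^m\to X$ be linear. Put
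$$\mathcal N=\operatorname{cl}\{\nu\in\Lambda^+\mid\dim(\Lambda\cap\nu^\perp)>k\}.$$
We select a linear cost by a dimension count, a device familiar from semidefinite programming (see [3]).

**Lemma 3.1.** *If $\mathcal H^{k+1}(A)=0$, there is $a\in\operatorname{int}\Lambda^+$ such that $(a+T^*A)\cap\mathcal N=\emptyset$.*

*Proof.* Since $\Lambda$ is pointed, $\operatorname{int}\Lambda^+\neq\emptyset$, and we may assume that $\mathcal N\ne\emptyset$. We use the standard properties of semialgebraic dimension [6, Chapter 4]: it is preserved by semialgebraic injections and by closure, and it is additive over fibers of constant dimension.

By Moreau's decomposition, the map $(\lambda,\nu)\mapsto\lambda-\nu$ is injective on
$$Z=\{(\lambda,\nu)\in\Lambda\times\Lambda^+\mid\langle\nu,\lambda\rangle=0\}.$$
So $\dim Z\le m$. The fiber of $Z$ over $\nu$ is $\Lambda\cap\nu^\perp$. Hence $\mathcal N$ is semialgebraic of dimension at most $q=m-k-1$, and it is covered by countably many Lipschitz images of $[0,1]^q$.

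The product of $[0,1]^q$ with a set of diameter at most $\delta\le1$ can be covered by $O(\delta^{-q})$ sets of diameter $O(\delta)$. Therefore $\mathcal H^m([0,1]^q\times A)=0$. It follows that $\mathcal N-T^*A$ is Lebesgue null in $\mathbb R^m$, and we choose $a\in\operatorname{int}\Lambda^+$ outside this set. □

**Theorem 3.2.** *Let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)$, and let $F$ have dual dimension at most $k$ there. Suppose that*
$$y^*\in K^+,\quad x^*\in D^*F(\bar x,\bar y)(y^*)\cap(T\Lambda)^+\quad\Longrightarrow\quad(x^*,y^*)=(0,0).\tag{3.1}$$
*Then there are $\kappa,\delta>0$ such that, for all $(x,y)\in\operatorname{Gr}F\cap B((\bar x,\bar y),\delta)$ and $v\in B(0,\delta)$, some $d\in T(\operatorname{sk}_k\Lambda)$ satisfies*
$$\|d\|\le\kappa\|v\|,\qquad y+v\in F(x+d)+K.$$

*Proof.* Take $a$ from Lemma 3.1. On $\Lambda$, the norm is bounded by a multiple of $\langle a,\cdot\rangle$. If the conclusion fails, there are $(x_j,y_j)\to(\bar x,\bar y)$ in $\operatorname{Gr}F$ and $v_j$ with $\|v_j\|\le j^{-3}$ such that no $\lambda\in\operatorname{sk}_k\Lambda$ satisfies
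$$\langle a,\lambda\rangle\le j\|v_j\|,\qquad y_j+v_j\in F(x_j+T\lambda)+K.\tag{3.2}$$
Consider the problem of minimizing
$$\langle a,\lambda\rangle+j^{-1}\|y-y_j\|+j\operatorname{dist}(y_j+v_j-y,K)$$
over $(\lambda,x,y)\in\Lambda\times\operatorname{Gr}F$, subject to $x_j+T\lambda-x=0$.

The feasible points of value at most $j\|v_j\|$ include $(0,x_j,y_j)$. They all satisfy $\langle a,\lambda\rangle\le j^{-2}$ and $\|y-y_j\|\le j^{-1}$, so for large $j$ they form a compact set. Hence there is a minimizer $(\lambda_j,x_j',y_j')$, with $\langle a,\lambda_j\rangle\le j\|v_j\|$ and $(x_j',y_j')\to(\bar x,\bar y)$.

We apply the Fritz John rule for a Lipschitz cost, smooth equality constraints and a locally closed constraint set [17, Theorem 5.21]. It gives a cost multiplier $\alpha_j\ge0$ and an equality multiplier $x_j^*$, not both zero, such that
$$\nu_j:=\alpha_ja+T^*x_j^*\in\Lambda^+\cap\lambda_j^\perp,\qquad x_j^*\in D^*F(x_j',y_j')(y_j^*),\qquad y_j^*=\alpha_j(j^{-1}e_j+jq_j).$$
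Here $\|e_j\|\le1$, and $-q_j$ is a subgradient of $\operatorname{dist}(\cdot,K)$ at $y_j+v_j-y_j'$. Thus $q_j\in K^+$, and $\|q_j\|=1$ unless $y_j+v_j-y_j'\in K$.

Normalize so that $\alpha_j+\|x_j^*\|+\|y_j^*\|=1$, and pass to a convergent subsequence. Its limit $(\alpha,x^*,y^*)$ is nonzero and satisfies
$$y^*\in K^+,\qquad x^*\in D^*F(\bar x,\bar y)(y^*),\qquad\alpha a+T^*x^*\in\Lambda^+.$$
By (3.1), $\alpha>0$. Therefore $(jq_j)$ is bounded, and $y_j+v_j-y_j'\in K$ for large $j$. So $\lambda_j$ satisfies (3.2).

Moreover, $\nu_j/\alpha_j\to a+T^*(x^*/\alpha)$, and this limit lies outside the closed set $\mathcal N$. For large $j$, the face $\Lambda\cap\nu_j^\perp$ thus has dimension at most $k$. It contains $\lambda_j$, which is a contradiction. □

**Theorem 3.3.** *Let $(\bar x,\bar y)$ be a limit minimum with respect to $L$. Suppose that $\operatorname{Gr}F$ is closed around this point and that $F$ has dual dimension at most $k$ there. Let $C$ be one of the following cones:*

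(i) *$C=T\Lambda$, with $\Lambda$ and $T$ as above and $T(\operatorname{sk}_k\Lambda)\subset\operatorname{cone}L$;*

(ii) *the convex cone generated by a nonempty set $S$ with $S^{[k]}\subset\operatorname{cone}L$.*

*Then there is $(x^*,y^*)\neq(0,0)$ such that*
$$y^*\in K^+,\qquad x^*\in D^*F(\bar x,\bar y)(y^*)\cap C^+.$$
*If $F$ is Lipschitz-like around $(\bar x,\bar y)$, then $y^*\ne0$.*

*Proof.* In case (i), suppose that there is no such pair, and take $\kappa,\delta$ from Theorem 3.2. Fix $n$ such that $\kappa\beta_n<1$ and $(x_n,y_n)\in B((\bar x,\bar y),\delta)$. For small $t>0$ and $v=-tu$, we obtain $d\in\operatorname{cone}L$ with $\|d\|\le\kappa t\|u\|<r_n$ and
$$F(x_n+d)\cap(y_n-tu-K)\neq\emptyset.$$
Since $\beta_n\to0$, we may have chosen $n$ so that also $\kappa\beta_n\|u\|<1$. Then $t>\beta_n\|d\|$, which contradicts (1.3).

In case (ii), let $\{s_1,\dots,s_m\}\subset S$. Apply (i) with $\Lambda=\mathbb R^m_+$ and $T\lambda=\sum_i\lambda_is_i$. The multiplier pairs of norm one for this finite subset form a nonempty compact set. These compact sets have the finite intersection property, and any common point is the required pair.

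The last assertion holds because $D^*F(\bar x,\bar y)(0)=\{0\}$ for Lipschitz-like maps [19, Theorem 9.40]. □

Finally, we apply this result to the constrained problem of [16, Section 2]. Let $\Omega\subset X$ be closed, let $M\subset S_Y$ be closed with $\operatorname{cone}M$ convex, and put $K_M=K\cap\operatorname{cone}M$.

**Corollary 3.4.** *Assume (H), with $\bar x\in\Omega$ and $u\in\operatorname{int}K\cap\operatorname{cone}M$. Suppose that*
$$(F(x)-\bar y)\cap(-\operatorname{cone}M)\cap(-\operatorname{int}K)=\emptyset$$
*for all $x\in\Omega\cap(\bar x+\operatorname{cone}L)$ near $\bar x$. Let $C$ be as in Theorem 3.3. If*
$$\mathcal H^{k+1}\big(D^*F(\bar x,\bar y)(K_M^+)+N(\Omega,\bar x)\big)=0\quad\text{and}\quad N(\Omega,\bar x)\cap C^+=\{0\},$$
*then there is $y^*\in K_M^+\setminus\{0\}$ such that*
$$0\in D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x)-C^+.$$

*Proof.* Let $F_\Omega$ be the map with graph $\operatorname{Gr}F\cap(\Omega\times Y)$. Taking constant sequences and $G_n\equiv\{0\}$, we see that $(\bar x,\bar y)$ is a limit minimum of $F_\Omega$ for the ordering cone $K_M$. Since $D^*F(\bar x,\bar y)(0)=\{0\}$, the intersection rule [19, Theorem 6.42] gives
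$$D^*F_\Omega(\bar x,\bar y)(y^*)\subset D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x).$$
So Theorem 3.3 applies to $F_\Omega$ and yields a nonzero pair $(x^*,y^*)$. If $y^*=0$, then $x^*\in N(\Omega,\bar x)\cap C^+=\{0\}$, which is impossible. □

**Remark 3.5.** (i) If $\operatorname{cone}L$ is convex, Theorem 3.3 applies to every map with locally closed graph, with $S=L$ and $k=\dim X$. By Remark 1.2(i), the normalization $\langle y^*,u\rangle=1$ cannot be required when $u\notin\operatorname{int}K$.

(ii) When $L\subset C$, the cone $-C^+$ in Corollary 3.4 is contained in the cone $N(\operatorname{cone}L,0)$ that appears in [16, Theorem 2.4]. For the sparse directions of Remark 2.6(ii) one can take $C=X$, so this term disappears.
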